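# Provisioning with Whole Links: Rounding a Highly Connected Network While Preserving Every Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of network provisioning usually let the designer reserve any fraction of a link, although links are often sold only whole. Karger's sampling theorem connects the two settings. If every cut of a fractional solution on $n$ nodes has weight $\Omega(\varepsilon^{-2}\log n)$, then some set of whole links matches all of its cuts to within a factor $1\pm\varepsilon$.

We show that no dependence on $n$ is needed. There is an absolute constant $K$ such that every fractional solution with minimum cut at least $K\varepsilon^{-8}$ is a convex combination of edge sets, each of which matches every cut to within $1\pm\varepsilon$. It follows that a $k$-edge-connected graph can be partitioned into $\Omega(k)$ connected spanning subgraphs, each containing a $\Theta(1/k)$ fraction of every cut. This strengthens the existence statement of the recent strong thin tree theorem. The proof combines the Kadison–Singer theorem with a price equilibrium for a bandwidth reservation problem. It does not give a polynomial-time algorithm.

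## 1 Introduction

A customer who leases a network seldom knows what traffic it will carry. In the hose model of Duffield et al. [7], the customer states only how much each terminal may send and receive. Gupta, Kleinberg, Kumar, Rastogi and Yener [9] studied the cheapest reservation of bandwidth that serves all traffic within these bounds. They contrasted this with survivable network design, where one buys whole edges but serves only one pair of nodes at a time. In their model the family of scenarios is rich, and the reservation is a real vector.

We would like to have both features: whole links, and an arbitrary family of scenarios. For a general family, any cut may be the bottleneck in some scenario, so a rounding procedure has to protect all cuts. If the physical network is shared, it must also avoid taking too much of any cut, since the remaining links belong to other customers. This leads to the following question. We are given a multigraph $G=(V,E)$ and a vector $x\in[0,1]^E$. When is there a set $F\subseteq E$, no more expensive than $x$, such that

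$$(1-\varepsilon)\,x(\partial S)\ \le\ F(\partial S)\ \le\ (1+\varepsilon)\,x(\partial S)\qquad\text{for every cut } S? \tag{1.1}$$

Here $x(\partial S)$ is the weight of the edges leaving $S$, and $F(\partial S)$ is the number of edges of $F$ leaving $S$.

Some lower bound on the minimum cut of $x$ is clearly needed. Independent rounding works when the minimum cut is $\Omega(\varepsilon^{-2}\log n)$ [14], and for that method the logarithm is necessary. For example, take a ring with $2k$ parallel links between neighbors and set $x\equiv 1/2$. Once $n$ is much larger than $4^k$, independent rounding is likely to disconnect the ring, although keeping $k$ links of each bundle is a perfect solution. The issue is whether a good correlated choice exists in every network.

**Our results.** We prove that it does.

- If every cut of $x$ has weight at least $K\varepsilon^{-8}$, where $K$ is an absolute constant, then $x$ is a convex combination of edge sets satisfying (1.1). In particular, for any edge costs, one of these sets costs no more than $x$ (Theorem 4.2).

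The result extends to links of unequal bandwidth, provided each fractional link lies in a subnetwork whose connectivity is a large enough multiple of $\varepsilon^{-9}$ times its bandwidth (Theorem 4.3). As an existence statement, this removes the logarithm from the compression theorem of Benczúr and Karger [4].

We give two applications. First, a $k$-edge-connected network can be divided among $t\le c\varepsilon^8k$ customers, for an absolute constant $c>0$, so that each has exclusive use of a $(1\pm\varepsilon)/t$ fraction of every cut (Corollary 4.4). Second, under the minimum cut hypothesis, the rounded network supports a $1-\varepsilon$ fraction of every single-commodity scenario that $x$ supports. In planar networks the same holds for all multicommodity traffic matrices, with splittable routing (Corollary 4.5).

All of these are existence results. We do not know the best exponent of $1/\varepsilon$ in Theorem 4.2; it lies between 2 and 8.

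**Connections to Related Work.** Iterative rounding handles structured families of cut constraints. Jain [12] treats pairwise connectivity requirements. Hershkowitz, Klein and Zenklusen [11] write any fractionally $k$-edge-connected graph as a convex combination of $(k-10)$-edge-connected graphs. These results do not keep a large cut close to its fractional value.

Spectral methods do control all cuts. The sparsifiers of Batson, Spielman and Srivastava [3] lose no logarithm, but they choose their own edge weights. The solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [22] permits prescribed weights if every edge has small effective resistance; see Harvey and Olver [10]. Under that hypothesis, Lau and Zhou [19] obtain two-sided rounding for network design, and theirs is the closest earlier statement to ours. High connectivity does not imply small resistance, and under connectivity alone the spectral conclusion is false [1, 10].

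Upper bounds on all cuts are the subject of Goddyn's thin tree conjecture. Its strong form [2] asks for a spanning tree that uses an $O(1/k)$ fraction of every cut of a $k$-edge-connected graph. Anari and Oveis Gharan [1] came within a factor $\operatorname{poly}\log\log n$. Special families of cuts were treated in [5, 15, 16], and two recent manuscripts of OpenAI [24, 25] prove the conjecture and give a polynomial-time construction. A thin tree may contain just one edge of a very large cut, so it does not give the lower bound in (1.1). Klein, Olver and Yeoh [17] split a highly connected graph into two parts of connectivity $(1-\varepsilon)k$ and $\Omega_\varepsilon(k)$. Our theorem divides *every* cut proportionally. It implies the existence of strong thin trees, and its proof does not use [24, 25].

Several ideas in the proof come from earlier work. The plan of modifying a graph before applying the Kadison–Singer theorem is from [1]. That paper also shows that its modifications cannot make all resistances small, the obstruction being a path with nested chords. We sign such chords by a separate rule. Our tree construction uses the kind of potential argument developed for light spanners [6, 20], and its conclusion is in the spirit of Jones's traveling salesman theorem [13]. The fixed-point map is Nash's [23], and the passage from signs to fractional vectors follows Lovász, Spencer and Vesztergombi [21].

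## 2 Splitting a Network in Half

The main step is to divide a set of edges into two parts that share every cut almost equally.

Throughout, $|V|\ge2$ and $E$ is a finite multiset of edges without loops. Each edge $e$ has a first end $u_e$ and a second end $v_e$, fixed arbitrarily. A *cut* is a nonempty proper subset $S\subset V$, and $\partial S$ denotes the pairs that it separates.

A *weighting* assigns a nonnegative number to each pair of distinct nodes, whether or not the pair is an edge. We identify a multiset of pairs with the weighting that counts multiplicities. For a weighting $C$ and a metric $\rho$, write $\rho\cdot C=\sum_{uv}\rho(u,v)C(uv)$. Distinct nodes always have positive distance, and $\operatorname{mst}(\rho)$ is the length of a minimum spanning tree of $(V,\rho)$. A weighting $\tau$ is *1-connected* if $\tau(\partial S)\ge1$ for all cuts $S$. All constants, including those in $O(\cdot)$, are absolute.

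**Theorem 2.1** *There is a constant $K_0$ with the following property. For every $E$, every 1-connected weighting $\tau$ and every $\varepsilon\in(0,1]$, there are signs $\sigma\in\{\pm1\}^E$ such that every cut $S$ satisfies*

$$\Big|\sum_{e\in E\cap\partial S}\sigma_e\Big|\ \le\ \varepsilon\,E(\partial S)+K_0\,\varepsilon^{-7}\,\tau(\partial S).$$

We think of the right side as a supply of bandwidth that can be spent on rounding errors, and of a metric as a system of prices for it. At any given prices we will find an affordable reservation that covers the errors. We then look for equilibrium prices, at which no cut is oversubscribed.

The weighting $\tau$ pays for spanning trees through the standard inequality

$$\operatorname{mst}(\rho)\le 2\,\rho\cdot\tau. \tag{2.1}$$

To see this, let $m(s)$ be the number of components formed by the pairs at distance at most $s$. Then $\operatorname{mst}(\rho)=\int_0^\infty(m(s)-1)\,ds$. Whenever $m(s)\ge2$, the pairs at distance more than $s$ have $\tau$-weight at least $m(s)/2$. Integrating gives (2.1).

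### 2.1 Crowded and Sparse Edges

Fix a power of two $\gamma\le2^{-10}$, and let $N=\gamma^{-4}$ and $q=2\log_2(1/\gamma)$. A *scale* is a number $2^i$ with $i\in\mathbb Z$, and its *residue* is $i\bmod q$. Distinct scales with the same residue differ by a factor of at least $\gamma^{-2}$.

A metric $\rho^*$ classifies the edges as follows. The scale of $e$ is the scale $r$ with $r/2<\rho^*(e)\le r$. A *companion* of $e$ is an edge $g$, possibly $e$ itself, with

$$r/4\le\rho^*(g)\le2r\qquad\text{and}\qquad\rho^*(u_e,u_g)\le6r.$$

The edge $e$ is *crowded* if it has at least $N$ companions, and *sparse* otherwise.

We now sign the sparse edges. Greedily give each of them one of $N$ labels, so that distinct sparse edges $e,g$ of the same scale $r$ have different labels whenever $\rho^*(u_e,u_g)\le6r$. A *family* consists of all sparse edges with a given label and a given residue. The *lens* of $e$ is the set

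$$\{w\in V:\ \rho^*(w,u_e)\le\rho^*(e)\ \text{ and }\ \rho^*(w,v_e)\le\rho^*(e)\}.$$

Members of a family that have the same scale have disjoint lenses.

For a sparse edge $f$, consider the members of its family that have larger scale and whose lens contains $u_f$. If there are any, the one of smallest scale is the *parent* of $f$. An edge without a parent gets sign $+1$, and any other edge gets the sign opposite to that of its parent. We call these the *standard signs* for $\rho^*$. On a line, the rule makes nested intervals of a family alternate.

### 2.2 Reservations and Prices

Say that $\rho^*$ is *close to* $\rho$ if $|\rho(u,v)-\rho^*(u,v)|<\gamma\rho^*(u,v)$ for all $u\ne v$. The standard signs can change drastically under a small change of the metric. It is therefore essential that the reservation $C$ in the next lemma serves all close metrics at once. We write $\mathbf 1_S$ for the indicator vector of $S$, and $\preceq$ for the positive semidefinite order.

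**Lemma 2.2** *There is a constant $K_1$ such that for every metric $\rho$ there exist a weighting $C$, weightings $R_e$ with $\sum_{e\in E}R_e\le C$, vectors $b_e\in\mathbb R^V$, and a positive semidefinite matrix $L$, with the following properties.*

*(a) $\rho\cdot C\le K_1\big(\gamma\,\rho\cdot E+\gamma^{-7}\operatorname{mst}(\rho)\big)$.*

*(b) $b_eb_e^{\mathsf T}\preceq\gamma^2L$ for all $e$, and $\sum_e b_eb_e^{\mathsf T}\preceq L$. For every cut $S$ we have $|\langle b_e,\mathbf 1_S\rangle|\le1$ and $\mathbf 1_S^{\mathsf T}L\mathbf 1_S\le E(\partial S)+C(\partial S)$.*

*(c) For every $\rho^*$ close to $\rho$ and every cut $S$, the standard signs of the $\rho^*$-sparse edges in $\partial S$ have a sum of absolute value at most $C(\partial S)$.*

*(d) If $e$ is crowded for some $\rho^*$ close to $\rho$, then every cut $S$ satisfies*

$$\big|\langle b_e,\mathbf 1_S\rangle-\big(\mathbf 1_S(u_e)-\mathbf 1_S(v_e)\big)\big|\le R_e(\partial S).$$

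We prove the lemma in Section 3. We also need the following form of the Kadison–Singer theorem.

**Theorem 2.3 (Kyng, Luh and Song [18])** *For any vectors $y_1,\dots,y_m\in\mathbb R^n$ there are signs $\sigma_i$ such that, in operator norm,*

$$\Big\|\sum_i\sigma_i\,y_iy_i^{\mathsf T}\Big\|\le4\,\Big\|\sum_i(y_iy_i^{\mathsf T})^2\Big\|^{1/2}.$$

**Proof of Theorem 2.1:** Define the budget $\beta=K_1\gamma E+2K_1\gamma^{-7}\tau$, and let $\|\beta\|$ be its total weight. By (2.1), the reservation of Lemma 2.2 always satisfies $\rho\cdot C\le\rho\cdot\beta$.

**Finding the prices:** Let $\Delta$ be the simplex of probability distributions on cuts. For $\lambda\in\Delta$ and $u\ne v$, put

$$\rho_\lambda(u,v)=\frac1{2\|\beta\|}+\sum_{S:\,uv\in\partial S}\lambda_S .$$

This is a metric. Let $C_\lambda$ be its reservation. Then

$$\sum_S\lambda_S\,C_\lambda(\partial S)\ \le\ \rho_\lambda\cdot C_\lambda\ \le\ \rho_\lambda\cdot\beta\ =\ \frac12+\sum_S\lambda_S\,\beta(\partial S).$$

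Let $U_\lambda$ be the set of $\lambda'\in\Delta$ such that $\rho_{\lambda'}$ is close to $\rho_\lambda$ and

$$\sum_S\lambda'_S\big(C_\lambda(\partial S)-\beta(\partial S)\big)<1.$$

This set is open in $\Delta$ and contains $\lambda$. Choose a finite subcover $U_1,\dots,U_m$ and a continuous partition of unity $\varphi_1,\dots,\varphi_m$ subordinate to it. Let $C_j,R_{e,j},b_{e,j},L_j$ be the objects of Lemma 2.2 that belong to $U_j$. The excess demand on the cut $S$ is

$$z_S(\lambda)=\sum_j\varphi_j(\lambda)\,C_j(\partial S)-\beta(\partial S).$$

It is continuous in $\lambda$, and $\sum_S\lambda_Sz_S(\lambda)<1$ for all $\lambda\in\Delta$.

Let $p_S(\lambda)=\max\{z_S(\lambda)-1,0\}$ and $p(\lambda)=\sum_Sp_S(\lambda)$. By Brouwer's theorem, the map

$$\lambda_S\mapsto\frac{\lambda_S+p_S(\lambda)}{1+p(\lambda)}$$

has a fixed point $\lambda^*$. There we have $\lambda^*_S\,p(\lambda^*)=p_S(\lambda^*)$. If $p(\lambda^*)>0$, then $z_S(\lambda^*)>1$ throughout the support of $\lambda^*$, which contradicts $\sum_S\lambda^*_Sz_S(\lambda^*)<1$. Hence $p(\lambda^*)=0$.

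Write $\rho^*=\rho_{\lambda^*}$, and let a bar denote the average over $j$ with weights $\varphi_j(\lambda^*)$. We have shown that

$$\bar C(\partial S)\le\beta(\partial S)+1\qquad\text{for every cut }S. \tag{2.2}$$

Moreover, parts (c) and (d) of Lemma 2.2 apply to this one metric $\rho^*$ for every $j$ of positive weight.

**Signing the sparse edges:** Give the $\rho^*$-sparse edges their standard signs. By averaging (c), their contribution to the cut $S$ is at most $\bar C(\partial S)$ in absolute value.

**Signing the crowded edges:** By convexity, $\bar b_e\bar b_e^{\mathsf T}\preceq\sum_j\varphi_j(\lambda^*)\,b_{e,j}b_{e,j}^{\mathsf T}$. Thus (b) gives

$$\bar b_e\bar b_e^{\mathsf T}\preceq\gamma^2\bar L\qquad\text{and}\qquad\sum_e\bar b_e\bar b_e^{\mathsf T}\preceq\bar L.$$

Work on the range of $\bar L$, which contains every $\bar b_e$. The vectors $y_e=\bar L^{-1/2}\bar b_e$ have norm at most $\gamma$ and satisfy $\sum_e(y_ey_e^{\mathsf T})^2\preceq\gamma^2I$. Theorem 2.3 now gives signs for the $\rho^*$-crowded edges such that, for all $S$,

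$$\Big|\sum_{e\text{ crowded}}\sigma_e\langle\bar b_e,\mathbf 1_S\rangle^2\Big|\ \le\ 4\gamma\,\mathbf 1_S^{\mathsf T}\bar L\mathbf 1_S\ \le\ 4\gamma\big(E(\partial S)+\bar C(\partial S)\big).$$

For a crowded edge, the numbers $\langle\bar b_e,\mathbf 1_S\rangle$ and $\mathbf 1_S(u_e)-\mathbf 1_S(v_e)$ lie in $[-1,1]$, and by (d) they differ by at most $\bar R_e(\partial S)$. Their squares therefore differ by at most $2\bar R_e(\partial S)$. The second square is the indicator of $e\in\partial S$. Replacing the first square by the second changes the sum by at most $2\bar C(\partial S)$.

Adding the two contributions and using (2.2) and $\tau(\partial S)\ge1$, we get

$$\Big|\sum_{e\in E\cap\partial S}\sigma_e\Big|\le4\gamma E(\partial S)+4\bar C(\partial S)\le(4+4K_1)\gamma\,E(\partial S)+O(\gamma^{-7})\,\tau(\partial S).$$

Take $\gamma$ to be the largest power of two not exceeding $\min\{2^{-10},\varepsilon/(4+4K_1)\}$. ∎

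## 3 Building a Cheap Reservation

In this section we prove Lemma 2.2. Fix the metric $\rho$. Whenever a scale $r$ is under discussion, $h$ denotes $\gamma r$.

Let $\mathcal S_r$ be the set of edges that are sparse and of scale $r$ for some metric close to $\rho$. Define $\mathcal C_r$ in the same way for crowded edges. Each edge occurs at no more than two scales, and these are consecutive. An edge $e\in\mathcal S_r\cup\mathcal C_r$ has $(1-\gamma)r/2\le\rho(e)\le r+h$. By counting companions in a metric that witnesses the membership of $e$, we obtain two facts.

- **(S)** If $e\in\mathcal S_r$, fewer than $N$ edges $g\in\mathcal S_r$ have $\rho(u_e,u_g)\le5r$.
- **(C)** If $e\in\mathcal C_r$, at least $N$ edges $g$ have $r/5\le\rho(g)\le3r$ and $\rho(u_e,u_g)\le7r$.

### 3.1 The Backbone Tree

The geometric fact we need is that a finite metric looks like a line at every place and scale, with exceptions whose total size is comparable to $\operatorname{mst}(\rho)$. The trees below may use any pair of nodes as an edge, with length given by $\rho$. Distance in a tree $Y$ is written $Y(u,v)$, so $Y(u,v)\ge\rho(u,v)$.

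**Lemma 3.1** *Let $\mathcal R$ be a finite set of scales with the same residue. There is a spanning tree $Y$ on $V$ and, for each $r\in\mathcal R$, a subtree $T_r$ (the trunk), a set of nodes called regular at scale $r$, and an integer $a_r\ge0$, such that the following hold.*

*(i) $\rho\cdot Y+\sum_{r\in\mathcal R}r\,a_r=O(\gamma^{-2}\operatorname{mst}(\rho))$.*

*(ii) Every node is at $Y$-distance less than $h$ from $T_r$.*

*(iii) If $u$ is regular, then $Y(u,v)\le\rho(u,v)+7h$ whenever $\rho(u,v)\le18r$. Also, the trunk nodes within $Y$-distance $20r$ of $u$ induce a path.*

*(iv) There are at most $2a_r$ paths in $Y$, each of length $O(r)$, which together contain every trunk node within $Y$-distance $5r$ of an irregular node, and every trunk edge of length at most $r$ incident with such a trunk node.*

The construction is given in the Appendix. We apply the lemma once for each residue, to the scales at which $\mathcal S_r\cup\mathcal C_r$ is nonempty.

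### 3.2 The Sparse Case

Fix a residue and its tree $Y$. Call $g\in\mathcal S_r$ *regular* if both of its ends are regular at scale $r$. We give each $g\in\mathcal S_r$ a path $P_g$ and a *fringe* $D_g$, both sets of edges of $Y$.

- If $g$ is regular, $P_g$ is the path in $Y$ between its ends. It has length at most $\rho(g)+7h\le2r$. The fringe consists of the edges of $P_g\cup T_r$ that have length at most $h$ and an end within $Y$-distance $12h$ of $u_g$ or $v_g$.
- If $g$ is irregular, $P_g$ is empty. The fringe consists of the edges of $T_r$ that have length at most $h$ and an end within $\rho$-distance $2r$ of $u_g$.

Let $I$ be the multiset of irregular edges over all scales of this residue. For this residue we reserve

$$C'=2N\,Y+2\sum_r\sum_{g\in\mathcal S_r}D_g+I .$$

Note that $C'$ depends only on $\rho$.

**Lemma 3.2** $\displaystyle\rho\cdot C'=O\Big(\gamma\sum_r\sum_{g\in\mathcal S_r}\rho(g)+\gamma^{-6}\operatorname{mst}(\rho)\Big)$.

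**Proof:** By (iii), the trunk is a single path near each end of a regular edge $g$. Hence $D_g$ has length $O(h)=O(\gamma\rho(g))$.

Now consider the irregular edges of $\mathcal S_r$. Divide the nodes on the paths of (iv) into $O(a_r)$ groups of diameter at most $r$. Each irregular edge has an irregular end, and the trunk node nearest to that end lies in one of the groups. Two edges assigned to the same group have first ends within distance $r+2h+2(r+h)\le5r$. By (S) there are $O(Na_r)$ irregular edges, of total length $O(Nra_r)$.

Finally, let $t\in D_g$ with $g$ irregular. An end $w$ of $t$ is within $\rho$-distance $4r$ of an irregular end of $g$. Either $w$ is itself irregular, or by (iii) it is within $Y$-distance $5r$ of that end. In both cases $t$ lies on the paths of (iv), which have total length $O(ra_r)$. By (S), $t$ is in the fringe of at most $N$ irregular edges of $\mathcal S_r$. These fringes therefore have total length $O(Nra_r)$.

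The lemma follows from (i), since $N=\gamma^{-4}$. ∎

**Lemma 3.3** *Let $\rho^*$ be close to $\rho$, and let $S$ be a cut. The standard signs of the $\rho^*$-sparse edges of this residue in $\partial S$ have a sum of absolute value at most $C'(\partial S)$.*

**Proof:** Fix one of the $N$ families $\mathcal F$ of this residue. For a regular $e\in\mathcal F$, let $J_e$ be the symmetric difference of $P_e$ and the paths $P_f$ of all the children $f$ of $e$.

A regular edge crosses $S$ exactly when its path crosses $S$ an odd number of times. So if a regular $e$ crosses $S$, then some child of $e$ crosses $S$ or some edge of $J_e$ does. Whenever a positive edge in $\partial S$ has a child in $\partial S$, we cancel it against one such child, which is negative. No child is used twice. The same argument applies with the signs exchanged, and so

$$\Big|\sum_{e\in\mathcal F\cap\partial S}\sigma_e\Big|\ \le\ (\mathcal F\cap I)(\partial S)+\sum_{e\in\mathcal F\text{ regular}}J_e(\partial S). \tag{3.1}$$

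It remains to count the sets $J_e$ that contain a given edge $t$ of $Y$. Let $e_1,\dots,e_m$ be the members of $\mathcal F$ whose paths contain $t$, in order of scale. We may assume $m\ge1$. Their scales are distinct, because two members of scale $r$ have first ends more than $5r$ apart and hence have disjoint paths. Call an index $i<m$ a *break* if $e_{i+1}$ is not the parent of $e_i$.

Each $e_i$ contributes $t$ to at most two symmetric differences, its own and that of its parent. If $i<m$ is not a break, two of these contributions cancel in $J_{e_{i+1}}$. Hence, if there are $B$ breaks, $t$ lies in at most $2+2B$ of the sets $J_e$.

**Claim 3.4** *If $i$ is a break, then $t\in D_g$ for some $g\in\mathcal F$ whose scale is larger than that of $e_i$ and at most that of $e_{i+1}$.*

**Proof:** Write $f=e_i$ and $e=e_{i+1}$, and let $w$ be an end of $t$. At every scale of this residue above that of $f$, the path $P_f$ has length at most $h$. At those scales, then, $t$ has length at most $h$ and $Y(w,u_f)\le h$.

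If $t\in D_e$ we are done, so suppose not. At the scale of $e$, both ends of $t$ are more than $12h$ from both ends of $e$ along $P_e$. Therefore

$$\rho(u_f,u_e)\le h+Y(u_e,v_e)-Y(w,v_e)<\rho(e)-4h\le(1-\gamma)\rho^*(e).$$

Closeness gives $\rho^*(u_f,u_e)\le\rho^*(e)$, and the same holds with $v_e$ in place of $u_e$. So $u_f$ is in the lens of $e$. Since $i$ is a break, $f$ has a parent $g$ whose scale is strictly between those of $f$ and $e$. As $f$ and $e$ are consecutive in our list, $t\notin P_g$.

From now on, $r$ and $h$ refer to the scale of $g$. Each side of $t$ in $Y$ contains an end of $e$ at distance more than $h$ from $t$. By (ii), $t$ must be an edge of $T_r$. Since $u_f$ is in the lens of $g$,

$$\max\{\rho(w,u_g),\rho(w,v_g)\}\le h+(1+\gamma)\rho^*(g)\le\rho(g)+3h\le2r .$$

If $g$ is irregular, this shows that $t\in D_g$.

If $g$ is regular, (iii) gives

$$\max\{Y(w,u_g),Y(w,v_g)\}\le Y(u_g,v_g)+10h.$$

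Let $u^\circ$ and $v^\circ$ be the trunk nodes nearest to $u_g$ and $v_g$. They are distinct, since $\rho(g)>2h$. By (iii), $u^\circ$, $v^\circ$ and $t$ lie on a single trunk path. The part of this path between $u^\circ$ and $v^\circ$ belongs to $P_g$, so $t$ lies beyond one of them, say $v^\circ$. Then

$$Y(w,u_g)=Y(w,v^\circ)+Y(v^\circ,u_g)\ge Y(w,v^\circ)+Y(u_g,v_g)-h.$$

Hence $Y(w,v^\circ)\le11h$ and $Y(w,v_g)\le12h$. Again $t\in D_g$. ∎

Different breaks give edges $g$ of different scales. So $t$ lies in at most $2+2|\{g\in\mathcal F:t\in D_g\}|$ of the sets $J_e$. Summing (3.1) over the $N$ disjoint families proves the lemma. ∎

### 3.3 The Crowded Case

We move the ends of the crowded edges to a small set of centers, after which most of them have small effective resistance. If an edge belongs to two of the sets $\mathcal C_r$, keep it in just one. Let $M_r$ be a maximal set of ends of edges in $\mathcal C_r$ whose pairwise $\rho$-distances exceed $3h$. Let $m_r$ be the number of edges $g\in E$ with $r/5\le\rho(g)\le3r$, and note that $\sum_r rm_r=O(\rho\cdot E)$.

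**Lemma 3.5** $|M_r|=O\big(a_r/\gamma+m_r/(\gamma N)\big)$.

**Proof:** Project each center in $M_r$ to its nearest trunk node. By (ii), the projections are more than $h$ apart. The projections of the irregular centers lie on the paths of (iv), so there are $O(a_r/\gamma)$ of them.

By (C), every center is within distance $9r$ of $u_g$ for at least $N$ of the $m_r$ edges $g$. Fix such an edge $g$. The regular centers within $9r$ of $u_g$ are within $18r$ of one another. Applying (iii) at one of them, we see that all their projections lie on a path of length at most $40r$. So there are $O(1/\gamma)$ of them. Double counting bounds the number of regular centers by $O(m_r/(\gamma N))$. ∎

**Proof of Lemma 2.2:** For $e\in\mathcal C_r$, choose centers $\hat u_e,\hat v_e\in M_r$ within $3h$ of $u_e$ and $v_e$ respectively. The pairs $\hat u_e\hat v_e$ form a multigraph $H_r$ on $M_r$. Let $L$ be the sum of the Laplacians of all the $H_r$.

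The effective resistances of the edges of $H_r$ sum to at most $|M_r|$. Call $e$ *exceptional* if $\hat u_e\hat v_e$ has resistance more than $\gamma^2$ in $H_r$. There are at most $\gamma^{-2}|M_r|$ exceptional edges in $\mathcal C_r$. We define $b_e$ and $R_e$ as follows.

- If $e\in\mathcal C_r$ is not exceptional, then $b_e=\mathbf 1_{\{\hat u_e\}}-\mathbf 1_{\{\hat v_e\}}$, and $R_e$ consists of the pairs $u_e\hat u_e$ and $v_e\hat v_e$. A pair with equal ends is omitted.
- If $e$ is exceptional, then $b_e=0$, and $R_e$ consists of the same pairs together with $e$ itself.
- If $e$ is in no $\mathcal C_r$, then $b_e=0$ and $R_e=0$.

Let $C$ be the sum of all the $R_e$ and of the reservations $C'$ for the $q$ residues.

Property (d) is immediate, and (c) follows from Lemma 3.3. For (b), resistance at most $\gamma^2$ implies $b_eb_e^{\mathsf T}\preceq\gamma^2L$, and the nonzero matrices $b_eb_e^{\mathsf T}$ are among the summands of $L$. Also, $\hat u_e\hat v_e$ can cross $S$ only if $e$ or a pair in $R_e$ does. This gives the bound on $\mathbf 1_S^{\mathsf T}L\mathbf 1_S$.

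For (a), Lemma 3.5 and (i) give

$$\sum_e\rho\cdot R_e\le\sum_r\big(6\gamma r\,|\mathcal C_r|+2r\gamma^{-2}|M_r|\big)=O\big(\gamma\,\rho\cdot E+q\gamma^{-5}\operatorname{mst}(\rho)\big).$$

By Lemma 3.2, the reservations $C'$ cost $O(\gamma\,\rho\cdot E+q\gamma^{-6}\operatorname{mst}(\rho))$ in total. Since $q\le1/\gamma$, (a) follows. ∎

## 4 Network Design with Whole Links

### 4.1 Links of Equal Bandwidth

We round a fractional solution one binary digit at a time.

**Theorem 4.1** *There is a constant $K_2$ such that, for every 1-connected $\tau$ and every $\varepsilon\in(0,1]$, each $x\in[0,1]^E$ is a convex combination of indicator vectors of sets $F\subseteq E$ with*

$$|F(\partial S)-x(\partial S)|\le\varepsilon\,x(\partial S)+K_2\,\varepsilon^{-7}\tau(\partial S)\qquad\text{for every cut }S.$$

**Proof:** Suppose first that all entries of $x$ are multiples of $2^{-J}$, and put $x^J=x$. For $j=J,\dots,1$, apply Theorem 2.1 with accuracy $\varepsilon_j=\varepsilon2^{-j/8}/24$ to the edges for which $2^jx^j_e$ is odd. Extend the resulting signs $\sigma$ by zero, and set $x^{j-1}=x^j\pm2^{-j}\sigma$ according to a single fair coin.

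The vector $x^{j-1}$ lies in $[0,1]^E$ and its entries are multiples of $2^{-(j-1)}$. Thus $x^0$ is a random 0–1 vector with mean $x$. Every edge signed in step $j$ has $x^j_e\ge2^{-j}$, so for every outcome of the coins,

$$|x^{j-1}(\partial S)-x^j(\partial S)|\le\varepsilon_j\,x^j(\partial S)+K_0\,2^{-j}\varepsilon_j^{-7}\,\tau(\partial S).$$

We have $\sum_j\varepsilon_j\le\varepsilon/2$ and $\sum_j2^{-j}\varepsilon_j^{-7}=O(\varepsilon^{-7})$. Hence $d=\max_j|x^j(\partial S)-x(\partial S)|$ satisfies

$$d\le\frac\varepsilon2\big(x(\partial S)+d\big)+O(\varepsilon^{-7})\,\tau(\partial S),$$

which gives the required bound.

For general $x$, choose $J$ with $2^J\ge|E|$ and first round each entry, without bias, to an adjacent multiple of $2^{-J}$. This changes each cut by at most $1\le\tau(\partial S)$. ∎

**Theorem 4.2** *There is a constant $K$ such that the following holds for all $\varepsilon\in(0,1]$. If $x\in[0,1]^E$ has $x(\partial S)\ge K\varepsilon^{-8}$ for every cut $S$, then $x$ is a convex combination of indicator vectors of sets satisfying (1.1).*

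**Proof:** Apply Theorem 4.1 with accuracy $\varepsilon/2$ and $\tau=\varepsilon^8x/K$, where $K=2^8K_2$. ∎

The exponent 8 cannot be replaced by a number below 2, by an argument of Erdős and Spencer [8]. Take $x\equiv1/2$ on the complete graph, and view $F$ as a signing $\sigma$. Choose a random subset $A$ of one half of the nodes. Each node in the other half has expected absolute signed degree $\Omega(\sqrt n)$ into $A$. So there are disjoint sets $A,B$ whose connecting edges have signed sum $\sigma(A,B)$ of absolute value $\Omega(n^{3/2})$. Since

$$2\sigma(A,B)=\sigma(\partial A)+\sigma(\partial B)-\sigma(\partial(A\cup B)),$$

some cut has relative error $\Omega(n^{-1/2})$. The minimum cut of $x$ is $(n-1)/2$.

### 4.2 Links of Unequal Bandwidth

Suppose that link $e$ has bandwidth $s_e>0$, so that $x$ reserves $w_e=s_ex_e$. We discard links with $x_e=0$. The *strength* $\kappa_e$ is the largest minimum cut, with respect to $w$, of an induced subgraph containing $e$. For each $\kappa>0$, the maximal induced subgraphs with minimum cut at least $\kappa$ are called the *$\kappa$-strong components*. They are node-disjoint, and their edges are exactly those of strength at least $\kappa$ [4].

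**Theorem 4.3** *There is a constant $K'$ such that the following holds for all $\varepsilon\in(0,1]$. Suppose that $\kappa_e\ge K'\varepsilon^{-9}s_e$ whenever $0<x_e<1$. Then $x$ is a convex combination of indicator vectors of sets $F$ with*

$$\Big|\sum_{e\in F\cap\partial S}s_e-w(\partial S)\Big|\le\varepsilon\,w(\partial S)\qquad\text{for every cut }S.$$

**Proof:** Inside any strong component, the weights $w_e/\kappa_e$ are 1-connected. Indeed, let $\kappa$ be the largest strength in a cut of the component. The cut splits a $\kappa$-strong component, so it contains weight at least $\kappa$ on edges of strength exactly $\kappa$.

Put $k=K'\varepsilon^{-9}$ and $\eta=\varepsilon/16$. For each integer power $W$ of $1+\eta$, let $E_W$ be the fractional links with $W/(1+\eta)<s_e\le W$. They lie in $(kW/2)$-strong components. In each such component, apply Theorem 4.1 to the links of $E_W$, with accuracy $\eta$ and with the weights $w_e/\kappa_e$ as $\tau$. Make all these choices independently, and keep the links with $x_e=1$.

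Let $x_W$ and $w_W$ be the restrictions to $E_W$, and let $d_W$ be the absolute error in the number of links of $E_W$ crossing $S$. The error in their bandwidth is at most $Wd_W+\eta W(2x_W(\partial S)+d_W)$, which is at most

$$8\eta\,w_W(\partial S)+O(\eta^{-7})\,W\!\!\sum_{e\in\partial S:\ \kappa_e\ge kW/2}\!\frac{w_e}{\kappa_e}.$$

For a fixed edge $e$, the values $W\le2\kappa_e/k$ sum to $O(\kappa_e/(\eta k))$. The total error is therefore at most $(\varepsilon/2+O(\eta^{-8}/k))\,w(\partial S)$. This is at most $\varepsilon w(\partial S)$ when $K'$ is large enough. ∎

### 4.3 Sharing a Network

Because (1.1) is two-sided, the links that are left over also form a scaled copy of the network when $x$ is constant. We can therefore divide repeatedly.

**Corollary 4.4** *There is a constant $c>0$ such that the following holds for all $\varepsilon\in(0,1]$. If $(V,E)$ is $k$-edge-connected and $t\le c\varepsilon^8k$ is a positive integer, then $E$ has a partition $F_1,\dots,F_t$ with*

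$$\frac{1-\varepsilon}{t}\,E(\partial S)\le F_i(\partial S)\le\frac{1+\varepsilon}{t}\,E(\partial S)\qquad\text{for all }i\text{ and all cuts }S.$$

**Proof:** Initially $E$ represents $t$ shares. Suppose that a set representing $s\ge2$ shares has minimum cut at least $sk/(2t)$. Apply Theorem 4.2 to it with $x\equiv\lfloor s/2\rfloor/s\in[1/3,1/2]$ and accuracy

$$\eta_s=\Big(\frac{6Kt}{sk}\Big)^{1/8}\le(6Kc)^{1/8}\,\varepsilon\,s^{-1/8}.$$

The chosen subset represents $\lfloor s/2\rfloor$ shares and its complement represents the rest. Each receives its proportional part of every cut to within a factor $1\pm\eta_s$.

Along a branch of the recursion, $s$ falls to at most $2s/3$ at each step. For small $c$, the numbers $\eta_s$ on the branch thus sum to at most $\varepsilon/2$. The accumulated factor stays in $[1-\varepsilon/2,\,e^{\varepsilon/2}]$. This maintains the hypothesis on the minimum cut and gives the stated bounds. ∎

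With $\varepsilon=1/2$, every $F_i$ is connected and spanning. Hence a $k$-edge-connected graph has $\Omega(k)$ edge-disjoint spanning trees, each using an $O(1/k)$ fraction of every cut. (When $k$ is too small for the corollary to apply, a single arbitrary spanning tree suffices.)

### 4.4 Traffic Scenarios

We return to provisioning. Links have unit bandwidth, and an integer capacity is represented by parallel links.

**Corollary 4.5** *Let $x\in[0,1]^E$ have minimum cut at least $K\varepsilon^{-8}$, and let the links have arbitrary costs. There is a set $F\subseteq E$, costing no more than $x$, with the following properties.*

*(a) Every single-commodity vector of supplies and demands that can be routed in $x$ can be routed in $F$ after scaling by $1-\varepsilon$.*

*(b) If $(V,E)$ is planar, the same holds for every multicommodity traffic matrix, with splittable routing.*

**Proof:** Take the cheapest set in the convex combination of Theorem 4.2. Part (a) follows from the max-flow min-cut theorem.

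For (b), place a demand of $(1-\varepsilon)x_e$ between the ends of each link $e$, and use $F$ as the supply graph. The cut condition holds by (1.1). Seymour [26] proved that the cut condition suffices for a fractional multicommodity flow when the union of the supply and demand graphs is planar, as it is here. Composing this flow with any routing in $x$ gives the result. ∎

In the capacitated fractional hose model of [9], suppose that every node is a terminal and that all thresholds are at least $K\varepsilon^{-8}$. A single pair can then demand this much across any cut, so every feasible reservation meets the hypothesis of the corollary. For such instances on planar networks, buying whole links adds nothing to the optimal cost and loses at most an $\varepsilon$ fraction of the throughput.

Part (b) fails for general graphs. Take $x\equiv1/2$ on a highly connected graph of girth $g$, with a demand of $1/2$ across each edge. A set satisfying (1.1) omits about half of the edges, and each of their demands must travel at least $g-1$ hops. Only an $O(1/g)$ fraction of this traffic matrix can be routed.

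We leave open whether the sets of Theorem 4.2 can be found in polynomial time, and whether a minimum cut of order $\varepsilon^{-2}$ suffices.

## A The Construction of the Backbone Tree

We prove Lemma 3.1 in two steps. We first shortcut a minimum spanning tree until its distances are accurate away from a few places. We then extract the trunks. An *$h$-fork* of a tree is a node at which three edge-disjoint paths of length at least $h$ begin.

**Lemma A.1** *There are a spanning tree $Y$ and sets $A_r\subseteq V$, for $r\in\mathcal R$, such that*

$$\rho\cdot Y+\sum_r r|A_r|=O(\operatorname{mst}(\rho)/\gamma)$$

*and the following holds. If $\rho(u,v)\le18r$ and $Y(u,v)>\rho(u,v)+7h$, then $u$ is within $Y$-distance $41r$ of a node of $A_r$ or of an $h$-fork of $Y$.*

**Proof:** We maintain a spanning tree $Y$ and a *live* subtree $Z\subseteq Y$. Both start as a minimum spanning tree. There is one phase for each $r\in\mathcal R$, in increasing order. At the start of phase $r$, every node will be within $Y$-distance $h$ of $Z$. Only edges of $Z$ are ever deleted from $Y$.

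**Choosing the shortcuts:** Let $Z_0$ be the live tree at the start of phase $r$. A node $p\in Z_0$ is a *candidate* if no $h$-fork of $Z_0$ lies within $Z_0$-distance $20r$ of it, and it has a *partner* $p'\in Z_0$ with

$$\rho(p,p')\le19r\qquad\text{and}\qquad Z_0(p,p')>\rho(p,p')+3h .$$

Fix one partner for each candidate. Let $X_r$ be a maximal set of candidates whose pairwise $Z_0$-distances exceed $40r$. For $p\in X_r$, the balls $B_p=\{w\in Z_0:Z_0(p,w)\le20r\}$ are disjoint.

Draw an arc from $p\in X_r$ to a different member of $X_r$ if $p'$ lies in that member's ball. All out-degrees are at most one, so the underlying graph is 3-colorable. Choose an independent set $X'_r$ with $|X'_r|\ge|X_r|/3$. Then, for $p\in X'_r$, the ball $B_p$ contains neither another member of $X'_r$ nor the partner of another member.

**Making a shortcut:** We process the nodes $p\in X'_r$ in turn. Processing $p$ will add only the edge $pp'$, and will remove from $Z$ only nodes of $B_p$. So when the turn of $p$ comes, $p$ and $p'$ are live, and every edge of $Z$ incident with $B_p$ is an edge of $Z_0$.

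Let $w_0=p,\dots,w_m=p'$ be the path in the current $Z$, and put $\ell=\rho(p,p')+2h$. Consider its initial part up to the first node outside $B_p$, or the whole path if there is no such node. This part is a path of $Z_0$, and in either case its length exceeds $\ell+h$.

Let $w_a$ be the last node at distance less than $h$ from $p$ along the path. Let $w_b$ be the first node at distance more than $\ell$. A node $w_i$ with $a<i<b$ lies in $B_p$, and the path continues in $Z_0$ for a length of at least $h$ on both sides of it. Since $w_i$ is not an $h$-fork of $Z_0$, each side branch at $w_i$ has depth less than $h$. These branches lie in $B_p$, because $\ell+h\le20r$.

Add $pp'$ to both $Y$ and $Z$, and delete $w_{b-1}w_b$ from both. They remain trees. The nodes $w_i$ with $a<i<b$, together with their side branches, now hang from $w_a$ at depth at most $20r$. Remove them from $Z$, but leave them in $Y$. The node $w_a$ stays live for the rest of the phase.

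After the phase, every node is within $h+20r\le r/\gamma$ of $Z$. The next value of $h$ is at least $r/\gamma$, so the invariant is maintained.

**The cost:** A shortcut removes from $Z$ a path of length more than $\ell-h=\rho(p,p')+h$ and adds an edge of length $\rho(p,p')$. So it shortens $Z$ by at least $h=\gamma r$, and

$$\sum_r r|X'_r|\le\operatorname{mst}(\rho)/\gamma.$$

It lengthens $Y$ by at most $19r$, so the final tree has length at most $20\operatorname{mst}(\rho)/\gamma$.

Let $A_r$ consist of $X_r$ and the ends of all edges deleted from $Y$ in phase $r$ or later. The scales up to $r$ sum to at most $2r$. Hence $\sum_r r|A_r|\le(3+4)\sum_r r|X'_r|$, as required.

**The distances:** From here on $Y$ is the final tree. Let $u,v$ be as in the statement, and suppose that $u$ is more than $41r$ from $A_r$ in $Y$. Let $Y_0$ be the spanning tree at the start of phase $r$. Every edge of $Y_0$ with an end within $Y_0$-distance $41r$ of $u$ survives in $Y$. Otherwise, the first deleted edge on the path from $u$ through that edge would supply a node of $A_r$ within $41r$ of $u$.

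Let $p$ and $p'$ be the nodes of $Z_0$ nearest to $u$ and $v$ in $Y_0$. Then $\rho(p,p')\le\rho(u,v)+2h\le19r$. Suppose that $Z_0(p,p')\le\rho(p,p')+3h$. Then $Y_0(u,v)\le\rho(u,v)+7h\le19r$. This path survives in $Y$, contrary to the hypothesis on $u$ and $v$.

So $p$ is either a candidate or within $20r$ of an $h$-fork of $Z_0$. If it is a candidate, then $u$ is within $40r+h$ of $X_r\subseteq A_r$ along a surviving path, which we have excluded. In the remaining case the path from $u$ to the fork survives, as do the shortest initial segments of length at least $h$ of its three arms. Thus $u$ is within $41r$ of an $h$-fork of $Y$. ∎

**Proof of Lemma 3.1:** Take $Y$ from Lemma A.1 and root it anywhere. Choose a longest path starting at the root. Call it a *strand*, and call the root its *top*. Delete its edges, root each remaining component at its node on the strand, and repeat in every component that has an edge.

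The strands partition the edges of $Y$, and no strand is longer than the one from which it hangs. Each node lies on at most one strand of which it is not the top, namely the strand containing the edge to its parent.

Let $T_r$ consist of the root and the strands of length at least $h$, and let $n_r$ be the number of these strands. This is a subtree. A node outside it belongs to a component of the recursion that is rooted in $T_r$ and whose first strand is shorter than $h$. This proves (ii). If $n_r=0$, we declare all nodes regular and put $a_r=0$; then (iii) and (iv) are trivial.

Otherwise, put $a_r=|A_r|+n_r$. Call a node *regular* if it is at $Y$-distance more than $41r$ from $A_r$ and from the tops of all trunk strands. A strand of length $\ell$ is counted in $n_r$ only when $r\le\ell/\gamma$. Hence $\sum_r rn_r\le2(\rho\cdot Y)/\gamma$, and (i) follows from Lemma A.1.

By (ii), a path whose first edge is outside the trunk and leads away from it has length less than $h$. So an $h$-fork is incident with three trunk edges. Any node incident with three trunk edges is the top of a trunk strand. Lemma A.1 now gives the first part of (iii). For the second part, the trunk nodes within $20r$ of a regular node induce a subtree with no node of degree three or more, which is a path.

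For (iv), *mark* the tops of the trunk strands and the trunk nodes nearest to the members of $A_r$. There are at most $a_r$ marked nodes. There are thus at most $a_r+n_r\le2a_r$ pairs consisting of a trunk strand and a marked node on it. For each pair, select the part of the strand within distance $47r$ of the marked node.

Let $w$ be a trunk node within $5r$ of an irregular node, and let $P$ be any trunk strand through $w$. Some path of length at most $46r$ leads from $w$ to a node $\alpha$ that is in $A_r$ or is the top of a trunk strand. Let $w^\circ$ be the last node of $P$ on this path. If the path continues from $w^\circ$ along a trunk edge, then $w^\circ$ lies on two trunk strands and is the top of one of them. Otherwise $w^\circ$ is the trunk node nearest to $\alpha$. In both cases $w^\circ$ is marked. The path selected for the pair $(P,w^\circ)$ contains $w$ and every edge of $P$ at $w$ of length at most $r$. This proves (iv). ∎
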